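# SINGLE-STEP BAYESIAN SEARCH METHODS THAT CONVERGE FOR EVERY CONTINUOUS FUNCTION OF SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

The single-step Bayesian method (SSBM), now usually called expected improvement, places each test where the mean improvement of the best observed value is largest. Zhilinskas [1] proved that with the Wiener model on an interval it converges for every continuous function and every value of the scale parameter; see also [2]. The proof depends on the conditional mean staying between the observed values.

Mockus [3, Sec. 4.2] asserted a much more general convergence theorem. Vazquez and Bect [4] found a gap in its proof. They established convergence for functions in the reproducing kernel Hilbert space of the model and for almost all realizations, and left open the case of all continuous functions. The convergence results of [5, 6] also concern the Hilbert space. Those of [7] go beyond it, but use a rule that forces the tests to fill the domain. The method can fail for analytic covariances [8], and also when the scale is estimated by maximum likelihood [2, 5].

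In this article three versions of the SSBM are shown to converge for **every continuous function on a cube of any dimension**, with exact observations and without random or space-filling steps.

a) The prior is a fixed Gaussian measure with arbitrary scale. It is obtained by conditioning a rough field on the value of its integral. The exponential covariance, the Matérn covariances of smoothness $\nu<1$, and Lévy's Brownian field are admissible.

b) The model is the usual Matérn model of any finite smoothness. Its mean, scale and correlation lengths are refitted by maximum likelihood at every step, the lengths within fixed positive bounds. The only change is a floor on the scale: a fixed, arbitrarily small multiple of the gap between the average predicted value and the best observed value.

c) The prior is a fixed mixture of conditioned Matérn fields of any finite smoothness. Its support is the whole space of continuous functions, and the mean improvement is computed exactly under the posterior.

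To the author's knowledge these are the first results of this kind in dimension greater than one. They follow from two theorems with explicit, though logarithmic, bounds on the largest unexplored ball. Convergence for an unconditioned Gaussian prior with fixed parameters is not asserted. For rough covariances it is shown that such a method can fail only if the integral of its conditional mean is unbounded above.

Pointwise consistency of the conditional mean for all continuous functions requires bounded Lebesgue constants [9]. No such bound is used here. The mean improvement is bounded below by averaging over the domain, and the prediction error is bounded above by averaging over the steps of the search.

## DESCRIPTION OF THE MODELS AND OF THE METHOD

Let $A=[0,1]^d$, and let $\|\cdot\|_r$ be the norm of the Sobolev space $H^r(\mathbb R^d)$. The reproducing kernel Hilbert space of a covariance $K$ on $A$ is denoted by $H(K)$. The covariance is called *regular*, with exponents $0<\alpha\le1$ and $r>d/2$, if

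$$K(x,x)-2K(x,x')+K(x',x')\le C|x-x'|^{2\alpha},\qquad \|g|_A\|_{H(K)}\le C\|g\|_r\quad(g\in H^r).\tag{1}$$

It is called *rough* if (1) holds with $r=\alpha+d/2$. Throughout, $p=r+d/2$.

By duality, the second condition holds for a stationary covariance whose spectral density is at least $c(1+|\xi|^2)^{-r}$. Thus every Matérn covariance is regular with $r=\nu+d/2$, and it is rough if $\nu<1$. Lévy's Brownian field with a normal initial value has covariance $1+(|x|+|x'|-|x-x'|)/2$. It is rough with $\alpha=1/2$, since its increments have spectral density $c|\xi|^{-d-1}$. Any smooth covariance becomes rough when an arbitrarily small positive multiple of $e^{-|x-x'|}$ is added.

Conditioning the field on having integral zero gives the *centered* covariance

$$K^\circ(x,x')=K(x,x')-\frac{\kappa(x)\kappa(x')}{\int_A\kappa},\qquad \kappa(x)=\int_AK(x,x')\,dx'.\tag{2}$$

Its Hilbert space consists of the functions in $H(K)$ with integral zero, with the same norm. Such covariances were used for sensitivity analysis in [10].

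To allow for unknown correlation lengths, let $\theta$ range over a closed box $\Theta\subset\mathbb R^l$. For a complex measure $\mu$ on $A$ put $K[\mu]=\iint K\,d\mu\,d\bar\mu$. A family of covariances $K_\theta$ is called *regular* if it extends to a bounded continuous function on $U\times A\times A$, holomorphic in $\theta$ on a complex neighborhood $U$ of $\Theta$, and

$$cK[\mu]\le \operatorname{Re}K_\theta[\mu]\le CK[\mu]\qquad(\theta\in U)\tag{3}$$

for all $\mu$ and for one regular covariance $K$. A single regular covariance is a special case.

The Matérn covariances with fixed $\nu$ and with lengths in a box $\Theta\subset(0,\infty)^d$ form a regular family. Their spectral densities are proportional to $\theta_1\cdots\theta_d(1+\sum\theta_j^2\xi_j^2)^{-r}$. The ratio to the density with unit lengths is $\theta_1\cdots\theta_dQ^{-r}$, where $Q$ is a convex combination of $1,\theta_1^2,\dots,\theta_d^2$. If $U$ is small, this ratio has small argument and modulus bounded above and below, uniformly in $\xi$. This gives (3).

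The model of the minimized function $f$ is $a+\sigma\eta_\theta$. Here $\eta_\theta$ is a Gaussian field with expectation zero and covariance $K_\theta$ (the *plain* model) or $K_\theta^\circ$ (the *centered* model), the family $K_\theta$ being regular. Let $\|\cdot\|_\theta$ be the corresponding Hilbert norm. By (3), these norms are equivalent uniformly on $\Theta$. In both models

$$|g(x)|\le C\|g\|_\theta,\qquad |g(x)-g(x')|\le C\|g\|_\theta|x-x'|^\alpha,\tag{4}$$

and $\|g\|_\theta\le C\|g\|_r$ whenever $\int_Ag=0$.

Suppose that tests have been made at distinct points $x_1,\dots,x_k$. Let $P_kF$ be the function of least norm $\|\cdot\|_\theta$ that agrees with $F$ at these points. The conditional mean of the model is $m_k(x)$ and its conditional standard deviation is $\sigma s_k(x)$, where

$$m_k=a+P_k(f-a),\qquad s_k(x)=\sup\{|g(x)|:\ \|g\|_\theta\le1,\ g(x_1)=\dots=g(x_k)=0\}.$$

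Put $N_k=\|P_k(f-a)\|_\theta$. For given $\theta$ and $a$, the maximum likelihood estimate of $\sigma$ is $N_k/\sqrt k$.

At step $k$ the parameters $(\theta,a,\sigma)$ are assigned a probability distribution $\pi_k$ on $\Theta\times\mathbb R\times(0,\infty)$ with finite first moments. It may depend on the past in any way. Fixed or estimated parameters correspond to a point mass, and a hierarchical prior corresponds to the posterior distribution. Averaging over $\pi_k$ is denoted by $\langle\cdot\rangle_k$, and $\sigma_k=\langle\sigma\rangle_k$.

The solution after $k$ tests is the best tested point, with value $y_k=\min_{i\le k}f(x_i)$. For the Wiener model this is the solution adopted in [1]. The mean improvement is

$$\varphi_{k+1}(x)=\big\langle\Psi\big(y_k-m_k(x),\,\sigma s_k(x)\big)\big\rangle_k,\qquad \Psi(u,v)=\mathbb E(u+vZ)_+,$$

where $Z$ is standard normal. After $k_0\ge1$ arbitrary distinct initial tests, the SSBM takes for $x_{k+1}$ a maximum point of $\varphi_{k+1}$. Only the weaker property

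$$\varphi_{k+1}(x_{k+1})\ge\int_A\varphi_{k+1}(x)\,dx\tag{5}$$

will be used, so the auxiliary maximization need not be exact. No test is repeated, because $\varphi_{k+1}$ vanishes at the tested points and is positive elsewhere.

The basic condition is that, for some constant $R>0$,

$$\Big\langle\int_Am_k(x)\,dx\Big\rangle_k-y_k\le R\sigma_k\qquad(k\ge k_0).\tag{6}$$

In the centered model $\int_Am_k=a$. With fixed parameters, (6) then holds automatically for every bounded $f$.

The following notation is used below:

$$h_n=\max_{x\in A}\min_{i\le n}|x-x_i|,\qquad \rho_k=\min_{i\le k}|x_{k+1}-x_i|,\qquad e_k(F)=F(x_{k+1})-P_kF(x_{k+1}).$$

If $\omega$ is the modulus of continuity of $f$, then $y_n-\min f\le\omega(h_n)$. It is therefore enough to prove that $h_n\to0$. The letter $M$ denotes a positive bound for $|f|$. Constants $c,C>0$ depend only on the model, $R$ and $M$, and may change from line to line.

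Three elementary facts will be needed. First, $P_{k+1}F-P_kF$ is orthogonal to $P_kF$, which gives the standard identity

$$\|P_{k+1}F\|_\theta^2-\|P_kF\|_\theta^2=\frac{e_k(F)^2}{s_k(x_{k+1})^2}.\tag{7}$$

The same identity underlies Gutmann's search method [11]. Second, (4) and the inequality $\Psi(u,v)\le u_++v$ give

$$s_k(x_{k+1})\le C\rho_k^\alpha,\qquad \varphi_{k+1}(x_{k+1})\le\big\langle(y_k-m_k(x_{k+1}))_+\big\rangle_k+C\sigma_k\rho_k^\alpha.\tag{8}$$

Third, the points $x_{k+1}$ with $\rho_k>t$ are more than $t$ apart. Hence

$$\#\{k:\rho_k>t\}\le Ct^{-d}\qquad(0<t\le1).\tag{9}$$

## PROOF OF CONVERGENCE FOR A ROUGH COVARIANCE

The first two lemmas hold for every regular family, in the plain and in the centered model.

Let $z\in A$ be at distance $h_n$ from the first $n$ tests. Some cube with vertex $z$ and side $h_n/(2\sqrt d)$ lies in $A$. Its inscribed ball $B$ has radius $h_n/(4\sqrt d)$ and contains none of these tests.

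**LEMMA 1.** If (6) holds, then

$$\varphi_{k+1}(x_{k+1})\ge\sigma_k\exp(-C_1h_n^{-2p})\qquad(k_0\le k\le n),$$

where $C_1$ depends only on the model and $R$.

**Proof.** Fix a nonzero smooth function with integral zero and support in the unit ball. Transfer it to $B$ by translation and dilation, and call the result $\chi$. Then $\|\chi\|_\theta\le Ch_n^{d/2-r}$ and $\int|\chi|=ch_n^d$. Since $\chi$ vanishes at the tests, $s_k\ge|\chi|/\|\chi\|_\theta$. Consequently, for all $\theta$,

$$\int_As_k(x)\,dx\ge v:=ch_n^p.$$

The function $\Psi$ is jointly convex, positively homogeneous, and nondecreasing in each argument on $\mathbb R\times[0,\infty)$. Apply Jensen's inequality to the measure $dx\otimes\pi_k$. By (5) and (6),

$$\varphi_{k+1}(x_{k+1})\ge\Psi\Big(y_k-\Big\langle\int_Am_k\Big\rangle_k,\ \Big\langle\sigma\int_As_k\Big\rangle_k\Big)\ge\sigma_k\Psi(-R,v).$$

Finally, $\Psi(-R,v)\ge v\,\mathbb P(Z>1+R/v)\ge\exp(-Cv^{-2})$, because $v$ is bounded above. ∎

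**LEMMA 2.** If $G\in H^r$ and $k\le n$, then $\|P_kG\|_\theta\le Ch_n^{-p}\|G\|_r$. In the plain model the factor $h_n^{-p}$ can be omitted.

**Proof.** By dilation there is a smooth function $\psi_B$, supported in $B$, with $\int\psi_B=1$ and $\|\psi_B\|_r\le Ch_n^{-p}$. The function $G-(\int_AG)\psi_B$ has integral zero over $A$ and agrees with $G$ at the tests. Since $|\int_AG|\le C\|G\|_r$, the first assertion follows. In the plain model $G$ itself is an admissible interpolant. ∎

The next lemma bounds the cost of interpolation by a sum of local terms. Its proof is a multiscale form of the familiar Fourier estimate for the least eigenvalue of a kernel matrix; see [12].

**LEMMA 3.** Let $r=\alpha+d/2$ and $n\ge2$. For any numbers $z_i$ with $|z_i|\le\varepsilon$ there is a function $u\in H^r$ such that $u(x_i)=z_i$ for $i\le n$ and

$$\|u\|_r^2\le C\varepsilon^2S_n,\qquad S_n=\sum_{k=1}^{n-1}\rho_k^{-2\alpha}.$$

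**Proof.** Let $q_i$ be the distance from $x_i$ to its nearest neighbor among $x_1,\dots,x_n$. Take a smooth real function $\psi$ supported in the ball of radius $1/2$, with $\int\psi^2=1$. For real $w_i$ put $W(\xi)=\sum_j w_je^{-i\xi\cdot x_j}$.

In the sum $\sum w_i\psi((x-x_i)/t)$, a term with $q_i>t$ has support disjoint from all the others. By Plancherel's theorem,

$$t^d\sum_{q_i>t}w_i^2\le Ct^{2d}\int|W(\xi)|^2|\hat\psi(t\xi)|^2\,d\xi.$$

Multiply by $t^{2\alpha-d-1}$ and integrate over $0<t<\sqrt d$. Since $\hat\psi$ decreases rapidly,

$$\int_0^{\sqrt d}t^{2r-1}|\hat\psi(t\xi)|^2\,dt\le C(1+|\xi|^2)^{-r}.$$

It follows that

$$\sum_i w_i^2q_i^{2\alpha}\le C\Big\|\sum_i w_i\delta_{x_i}\Big\|_{-r}^2.$$

The least norm of an interpolant equals $\sup_w\sum w_iz_i/\|\sum w_i\delta_{x_i}\|_{-r}$. By the Cauchy–Schwarz inequality, its square is at most $C\varepsilon^2\sum q_i^{-2\alpha}$.

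It remains to compare this sum with $S_n$. Choose a nearest neighbor $x_{j(i)}$ of $x_i$, and put $k(i)=\max(i,j(i))-1$. Then $\rho_{k(i)}\le q_i$. Two points with the same nearest neighbor subtend at it an angle of at least $60^\circ$. Hence the map $i\mapsto j(i)$, and with it $i\mapsto k(i)$, has multiplicity bounded in terms of $d$. Therefore $\sum q_i^{-2\alpha}\le CS_n$. ∎

**THEOREM 1.** Let the model be plain or centered, with one fixed rough covariance. Suppose that (6) holds and that $\sigma_k\ge1/R$ and $\langle|a|\rangle_k\le R$ for $k\ge k_0$. If $f$ is continuous, then for all sufficiently large $n$

$$h_n\le C\Big(\log\frac1{\Omega_n}\Big)^{-1/(2p)},\qquad \Omega_n=\omega\big(n^{-1/(2d)}\big)+n^{-\alpha/(4d)}.$$

In particular, the tests are dense in $A$ and $y_n\to\min_Af$.

**Proof.** Put $t=n^{-1/(2d)}$, and let $F$ be either $f$ or the constant $1$. Extend $F$ to the unit neighborhood of $A$ by nearest-point projection onto $A$, and by zero outside this neighborhood. Convolution with a mollifier of radius $t$ gives a function $g$ with

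$$\|g\|_r\le Ct^{-r},\qquad |F-g|\le\omega(t)\ \text{ on }A.$$

Interpolate $F-g$ by Lemma 3, add $g$, and apply Lemma 2. Together with (7) and (8) this yields

$$\sum_{k=1}^{n-1}\rho_k^{-2\alpha}e_k(F)^2\le C\|P_nF\|_\theta^2\le Ch_n^{-2p}\big(t^{-2r}+\omega(t)^2S_n\big).\tag{10}$$

Let $I=\{k<n:\rho_k\le t\}$. By (9), at most $C\sqrt n$ indices lie outside $I$, so $|I|\ge n/2$ for large $n$. The indices in $I$ have the largest weights $\rho_k^{-2\alpha}$. They therefore carry at least half of $S_n$. Moreover,

$$S_n\ge\tfrac12nt^{-2\alpha}=\tfrac12\sqrt n\,t^{-2r}.$$

Add the inequalities (10) for $F=f$ and $F=1$, and divide by $S_n$. Some $k\in I$ then satisfies

$$|e_k(f)|+|e_k(1)|\le Ch_n^{-p}\big(n^{-1/4}+\omega(t)\big)\le Ch_n^{-p}\Omega_n.$$

For large $n$ the distances between the initial tests exceed $t$, so that $k\ge k_0$. Since $\rho_k\le t$, one has $y_k\le f(x_{k+1})+\omega(t)$. Also,

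$$y_k-m_k(x_{k+1})=y_k-f(x_{k+1})+e_k(f)-ae_k(1).\tag{11}$$

Substitute (11) in (8), and use the bounds on $\sigma_k$ and $\langle|a|\rangle_k$. Lemma 1 gives

$$\exp(-C_1h_n^{-2p})\le\frac{\varphi_{k+1}(x_{k+1})}{\sigma_k}\le Ch_n^{-p}\Omega_n.\tag{12}$$

Since $h_n\le\sqrt d$, the factor $Ch_n^{-p}$ can be absorbed in the exponential. Thus $\exp(-Ch_n^{-2p})\le\Omega_n$. As $\Omega_n\to0$, the theorem follows. ∎

## CONVERGENCE WITH ESTIMATED PARAMETERS

Roughness was needed to match the exponent in Lemma 3 with the exponent in (8). It can be dispensed with if the scale is at least a fixed fraction of its maximum likelihood estimate. The precise condition is

$$1+\langle N_k\rangle_k\le R\sqrt k\,\sigma_k\qquad(k\ge k_0).\tag{13}$$

The parameter $\theta$ may now change at every step. The following lemma reduces the continuum of its values to a small finite set. The use of Markov's inequality for this purpose is standard; see [13].

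**LEMMA 4.** Fix $b>0$. For $n\ge3$ there is a set $\Theta_n\subset\Theta$ of $O((\log n)^{2l})$ points such that every function $g$ holomorphic on $U$ with $|g|\le n^b$ satisfies

$$\max_\Theta|g|\le2\max_{\Theta_n}|g|+3n^{-2}.$$

**Proof.** Choose $\tau>0$ so that the closed polydiscs of radius $2\tau$ centered in $\Theta$ lie in $U$. Divide $\Theta$ into a fixed number of boxes with sides at most $\tau$. By Cauchy's estimates, on each box $g$ differs by at most $n^{-2}$ from its Taylor polynomial $T$ of degree $D=O(\log n)$ about the center.

Markov's inequality bounds the first derivatives of $T$ on the box by $CD^2\max|T|$. On a grid with $O(D^2)$ points per side, $|T|$ therefore attains at least half of its maximum. The union of these grids is the required set. ∎

**THEOREM 2.** Let the model be plain or centered, with any regular family of covariances. Let $|f|\le M$, and suppose that (6) and (13) hold. Then

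$$h_n\le C(\log n)^{-1/(2p)}\qquad(n\ge n_0),$$

where $n_0$ depends only on the model, $R$, $M$ and the initial points. If $f$ is continuous, then $y_n\to\min_Af$.

**Proof.** Put $\gamma=\alpha/(4d)$ and $t=n^{-1/(2d)}$, so that $t^\alpha=n^{-2\gamma}$. Assume that

$$C_1h_n^{-2p}\le\gamma\log n.\tag{14}$$

It is enough to obtain a contradiction for large $n$. By Lemma 1,

$$\varphi_{k+1}(x_{k+1})\ge n^{-\gamma}\sigma_k\qquad(k_0\le k<n).\tag{15}$$

*1. Separation of the tests.* Let $x_j$ be an earlier test nearest to $x_{k+1}$. Since $y_k\le f(x_j)=m_k(x_j)$, inequality (4) gives

$$y_k-m_k(x_{k+1})\le CN_k\rho_k^\alpha.$$

By (8), (13) and (15), it follows that $n^{-\gamma}\le C\sqrt n\,\rho_k^\alpha$. Thus, for large $n$, all distances between $x_1,\dots,x_n$ are at least $q=n^{-C}$.

*2. Bounds for complex $\theta$.* Fix $k\le n$. Let $\lambda_i=\delta_{x_i}$ for $1\le i\le k$. In the centered model include also $\lambda_0$, the Lebesgue measure on $A$. Let $\Gamma(\theta)$ be the matrix with entries $\iint K_\theta\,d\lambda_i\,d\lambda_j$.

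For each complex vector $w$ there is a smooth function $g$ with

$$\int g\,d\lambda_i=\bar w_i\ \text{ for all }i,\qquad \|g\|_r\le n^C|w|.$$

To construct it, place bumps of radius $q/2$ at the tests. In the centered model, correct the integral by a multiple of $\psi_B$, whose norm is at most $C\sqrt{\log n}$ by (14).

For $\mu=\sum w_i\lambda_i$, condition (1) gives

$$|w|^2=\int g\,d\mu\le C\|g\|_rK[\mu]^{1/2}.$$

By (3), $\operatorname{Re}K_\theta[\mu]\ge n^{-C}|w|^2$. Hence $\Gamma(\theta)$ is invertible throughout $U$, and $\|\Gamma(\theta)^{-1}\|\le n^C$.

Let $F=f$ or $F=1$. Put $z_j=F(x_j)$ for $j\ge1$, and $z_0=0$ in the centered model. For real $\theta$,

$$P_kF(x)=\sum_{i,j}\Big(\int K_\theta(x,\cdot)\,d\lambda_i\Big)(\Gamma(\theta)^{-1})_{ij}z_j,\qquad \|P_kF\|_\theta^2=z^{\mathsf T}\Gamma(\theta)^{-1}z.$$

Thus $\|P_kF\|_\theta^2\le n^C$. For $k<n$, the error $e_k(F)$ extends to a holomorphic function of $\theta\in U$ bounded by $n^C$. Let $\Theta_n$ be the set provided by Lemma 4 for this bound.

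*3. Choice of a step.* For $F\in\{f,1\}$ and $\theta\in\Theta_n$, the sequence

$$V_k=1+\|P_kF\|_\theta^2,\qquad k\le n,$$

is nondecreasing and lies between $1$ and $n^C$. Put $L=|\Theta_n|(\log n)^2$; then $L\le n$ for large $n$. The inequality $V_{k+1}>(1+L/n)V_k$ holds for at most $Cn(\log n)/L$ indices. Taking all $F$ and all $\theta\in\Theta_n$ together, this excludes at most $Cn/\log n$ indices.

By (9), at most $C\sqrt n$ indices have $\rho_k>t$. Fewer than $n/2$ have $y_k-y_{k+1}>4M/n$, since the total decrease of $y_k$ is at most $2M$. For large $n$ there is therefore an index $k$, with $k_0\le k<n$, such that

$$\rho_k\le t,\qquad y_k-y_{k+1}\le\frac{4M}n,\qquad V_{k+1}-V_k\le\frac LnV_k,\tag{16}$$

the last inequality holding for both $F$ and all $\theta\in\Theta_n$.

*4. The mean improvement at this step.* By (7), (8) and (16),

$$|e_k(F)|\le Ct^\alpha\sqrt{L/n}\,\big(1+\|P_kF\|_\theta\big)\tag{17}$$

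for $\theta\in\Theta_n$. The numbers $\|P_kF\|_\theta$ for different $\theta$ are comparable, being minima of equivalent norms over the same set of interpolants. Lemma 4 therefore extends (17) to all $\theta\in\Theta$. Its remainder $3n^{-2}$ is absorbed in the right side.

Lemma 2 and (14) give $\|P_k1\|_\theta\le C\sqrt{\log n}$. Furthermore,

$$|a|\le M+|f(x_1)-a|\le M+CN_k,\qquad \|P_kf\|_\theta\le N_k+|a|\,\|P_k1\|_\theta.$$

Consequently, for all $\theta\in\Theta$ and all real $a$,

$$|e_k(f)-ae_k(1)|\le Ct^\alpha\sqrt{\frac{L\log n}{n}}\,(1+N_k).$$

Insert this in (11), noting that $y_k-f(x_{k+1})\le y_k-y_{k+1}$, and average over $\pi_k$. By (8), (13) and (16),

$$\frac{\varphi_{k+1}(x_{k+1})}{\sigma_k}\le C\big(n^{-1/2}+t^\alpha\sqrt{L\log n}\big)\le Cn^{-2\gamma}(\log n)^{l+2}.$$

For large $n$ this contradicts (15). ∎

## STOPPING THE SEARCH

In [1] it is proposed to stop when the mean improvement becomes small. For the plain model, a scale-free form of this rule has the following guarantee.

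**COROLLARY.** Let $f$ be continuous and the model plain, and assume the hypotheses of Theorem 1 or of Theorem 2. For $0<\varepsilon<1$, stop at the first $k\ge k_0$ with $\varphi_{k+1}(x_{k+1})<\varepsilon\sigma_k$. Then the search stops after finitely many tests, and at that moment

$$y_k-\min_Af\le\omega\Big(\big(C_1/\log(1/\varepsilon)\big)^{1/(2p)}\Big).$$

Under the hypotheses of Theorem 2, the number of tests is at most $\max(n_0,\lceil\varepsilon^{-4d/\alpha}\rceil)$, with $n_0$ depending on the same quantities as there.

**Proof.** The error bound follows from Lemma 1 with $n=k$.

In the plain model Lemma 2 has no factor $h_n^{-p}$. The right side of (12) can then be replaced by $C\Omega_n$, which tends to zero.

For the same reason, steps 1–4 in the proof of Theorem 2 use only (15), and not (14). They show that, for every sufficiently large $n$, some $k$ with $k_0\le k<n$ satisfies $\varphi_{k+1}(x_{k+1})<n^{-\gamma}\sigma_k$. ∎

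## EXAMPLES

It remains to verify the hypotheses for the three methods announced at the beginning.

**a) A fixed Gaussian prior.** Let $K$ be rough, for instance $K(x,x')=e^{-|x-x'|}$. Take the Gaussian prior with any constant mean $a$ and covariance $\sigma^2K^\circ$, where $\sigma>0$. Since

$$\int_Am_k-y_k=a-y_k\le|a|+M,$$

Theorem 1 applies. *The SSBM converges for every continuous function on $A$ and every $\sigma>0$.*

This is the counterpart in several variables of the theorem in [1]. There the additive constant of the model is fixed by its value at the origin; here it is fixed by its integral. The function $f$ is not required to satisfy $\int_Af=a$.

If $K$ is used in place of $K^\circ$, Theorem 1 still applies to every run in which $\sup_k\int_Am_k<\infty$. Unbounded growth of this single quantity is thus necessary for failure.

**b) Maximum likelihood.** Take the plain Matérn model with any fixed $\nu>0$. As in [14], estimate $\theta\in\Theta$, $a$ and $\sigma$ by maximum likelihood at every step. Let $\hat\sigma_k=N_k/\sqrt k$ be the resulting scale estimate. In the mean improvement use

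$$\sigma_k=\max\Big\{c_1\hat\sigma_k,\ c_2\Big(\int_Am_k(x)\,dx-y_k\Big)\Big\},\tag{18}$$

where $c_1,c_2>0$ are arbitrary constants. The factor $c_1$ equals $1$ in [14], and a factor of $7$ is recommended in [1]. As long as all observed values coincide, take $a$ equal to their common value, any $\theta$, and $\sigma_k=1$.

During that initial period, (6) and (13) are immediate. Afterwards (6) holds by (18). Once two different values have been observed, (4) bounds $N_k$ below by a positive number independent of $k$. Hence (13) holds as well, with a constant depending on $f$.

The usual variance correction for an estimated mean is also covered. It amounts to giving $a$ a normal distribution about its estimate, with variance $\sigma_k^2/\|P_k1\|_\theta^2$. This leaves the left side of (6) unchanged and increases $\langle N_k\rangle_k$ by at most $\sigma_k$.

*By Theorem 2, the method converges for every continuous function, and $h_n=O\big((\log n)^{-1/(2\nu+2d)}\big)$.* For comparison, Bull [5] restores convergence on the Hilbert space of the model by multiplying the maximum likelihood scale by $\sqrt k$. Rule (18) retains the estimate, up to the constant $c_1$, whenever it is above the floor.

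**c) A fixed prior with full support.** Hierarchical priors for the SSBM were studied in [6, 15]. Consider here the prior

$$\sigma(\zeta+\eta_\theta),$$

where $\eta_\theta$ has a centered Matérn covariance with any fixed $\nu>0$. The parameters are independent: $\theta$ has any distribution on $\Theta$, $\zeta$ is uniform on $[-1,1]$, and $\sigma$ has density $2\sigma^{-3}$ on $[1,\infty)$.

The support of $\eta_\theta$ in $C(A)$ is the closure of its Hilbert space, that is, the set of all continuous functions with integral zero. The level $a=\sigma\zeta$ has support $\mathbb R$. The prior therefore has full support in $C(A)$.

Let $\pi_k$ be the posterior distribution of the parameters, so that $\varphi_{k+1}$ is the exact Bayesian mean improvement. Since $a\le\sigma$ and $\sigma\ge1$, condition (6) holds with $R=1+M$.

To check (13), fix $\theta$ and put

$$u=1/\sigma,\qquad T(u,\zeta)=N_k/\sigma=\|P_k(uf-\zeta)\|_\theta.$$

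The conditional posterior distribution, weighted by $\sigma$, has density proportional to $u^ke^{-T^2/2}$ on $D=(0,1]\times[-1,1]$. The function $T$ is positively homogeneous of degree one. Hence

$$\tau^{k+2}\int_Du^ke^{-\tau^2T^2/2}\,du\,d\zeta=\int_{\tau D}u^ke^{-T^2/2}\,du\,d\zeta.$$

The right side is nondecreasing in $\tau$. Differentiation at $\tau=1$ shows that the mean of $T^2$ under the weighted distribution is at most $k+2$. By the Cauchy–Schwarz inequality and averaging over $\theta$,

$$\langle N_k\rangle_k=\langle\sigma T\rangle_k\le\sqrt{k+2}\,\sigma_k.$$

Since $\sigma_k\ge1$, condition (13) holds with $R=3$.

*By Theorem 2, the SSBM for this prior converges for every continuous function.* Moreover, for $n\ge n_0$,

$$y_n-\min_Af\le\omega\big(C(\log n)^{-1/(2\nu+2d)}\big),$$

where $C$ and $n_0$ depend on $f$ only through the bound $M$.

## LITERATURE CITED

1. A. G. Zhilinskas, "Single-step Bayesian search method for an extremum of functions of a single variable," Kibernetika, No. 1, 139–144 (1975).
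2. M. Locatelli, "Bayesian algorithms for one-dimensional global optimization," J. Global Optim., 10, 57–76 (1997).
3. J. Mockus, Bayesian Approach to Global Optimization: Theory and Applications, Kluwer, Dordrecht (1989).
4. E. Vazquez and J. Bect, "Convergence properties of the expected improvement algorithm with fixed mean and covariance functions," J. Statist. Plann. Inference, 140, 3088–3095 (2010); arXiv:0712.3744.
5. A. D. Bull, "Convergence rates of efficient global optimization algorithms," J. Mach. Learn. Res., 12, 2879–2904 (2011).
6. Z. Chen, S. Mak, and C. F. J. Wu, "A hierarchical expected improvement method for Bayesian optimization," arXiv:1911.07285.
7. G. Wynne, F.-X. Briol, and M. Girolami, "Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness," J. Mach. Learn. Res., 22 (2021); arXiv:2001.10818.
8. D. Yarotsky, "Examples of inconsistency in optimization by expected improvement," J. Global Optim., 56, 1773–1790 (2013).
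9. E. Vazquez and J. Bect, "Pointwise consistency of the kriging predictor with known mean and covariance functions," arXiv:0912.1479.
10. N. Durrande, D. Ginsbourger, O. Roustant, and L. Carraro, "ANOVA kernels and RKHS of zero mean functions for model-based sensitivity analysis," J. Multivariate Anal., 115, 57–67 (2013).
11. H.-M. Gutmann, "A radial basis function method for global optimization," J. Global Optim., 19, 201–227 (2001).
12. R. Schaback, "Error estimates and condition numbers for radial basis function interpolation," Adv. Comput. Math., 3, 251–264 (1995).
13. J.-P. Calvi and N. Levenberg, "Uniform approximation by discrete least squares polynomials," J. Approx. Theory, 152, 82–100 (2008).
14. D. R. Jones, M. Schonlau, and W. J. Welch, "Efficient global optimization of expensive black-box functions," J. Global Optim., 13, 455–492 (1998).
15. R. Benassi, J. Bect, and E. Vazquez, "Robust Gaussian process-based global optimization using a fully Bayesian expected improvement criterion," in: Learning and Intelligent Optimization (LION 5), Springer (2011).
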